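# On the Limit and the Critical Look-Ahead Gain of the Nesterov Sign Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nesterov Iterative Fast Gradient Sign Method (NI-FGSM) is a standard attack for minimizing a loss over an $L_\infty$ ball. We ask which point it actually computes. The answer depends on a gain $\theta$ that scales its look-ahead. The published formula has $\theta=1/d$ in dimension $d$, and the usual implementation has $\theta=1$. For $\theta\ge1$ and every smooth strongly convex loss, we prove that the iterates approach the *clipped unconstrained minimizer*, which can be arbitrarily worse than the constrained optimum. For every $\theta\le1-20d^{-1/3}$, we construct a smooth strongly convex loss on which they oscillate forever, however small the step-size. The implemented gain is therefore exactly the dimension-free threshold for convergence. For targeted attacks on linear softmax models, the perturbation freezes at the sign of an $L_2$ maximum-margin direction, whatever the image.

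## Introduction

Transferable adversarial examples are often generated by sign methods with momentum, notably MI-FGSM (Dong et al. 2018) and NI-FGSM (Lin et al. 2020). Both accumulate normalized gradients, by default without decay. NI-FGSM evaluates each gradient at a look-ahead point.

Long et al. (2024) observe that neither method has a convergence analysis. They attribute the difficulty to the interaction of clipping, sign and normalization, and they analyze a sign-free replacement. That interaction raises two questions about NI-FGSM: (1) If it converges, which problem has it solved? (2) Does the scale of the normalization matter, given that the update uses only a sign?

**The look-ahead point ignores the constraint.** It is never clipped, and the accumulated momentum can carry it far outside the ball. We show that it is this point that minimizes the loss. The adversarial example follows it one coordinate at a time.

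**The scale of the normalization decides convergence.** Dividing the gradient by the mean of its absolute entries, instead of their sum, leaves MI-FGSM unchanged. In NI-FGSM it multiplies the look-ahead by $d$, which is just enough.

Our contributions are as follows:

- For gain $\theta\ge1$, we give finite-time guarantees for NI-FGSM and identify its limit. To our knowledge, this is the first convergence analysis of the unmodified method.
- We prove that the threshold $\theta=1$ is sharp.
- We determine the limiting perturbation for the targeted cross-entropy of a linear model, at every gain and step-size.

## Related Work

Given a clean input $x_0\in\mathbb R^d$, the attacker wants to solve

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal X=\{x:\|x-x_0\|_\infty\le\epsilon\}.\tag{1}$$

**Preliminaries.** The loss $f$ is defined on all of $\mathbb R^d$, and $\operatorname{Clip}$ is the projection onto $\mathcal X$. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$ and $\Delta a_t=a_{t+1}-a_t$. We set $\operatorname{sign}(0)=0$, and a zero gradient normalizes to zero.

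### Sign-Based Methods with Momentum

Sign descent finds stationary points of smooth unconstrained problems (Bernstein et al. 2018), but it can fail on convex ones (Karimireddy et al. 2019). Parshakova et al. (2026) and Lai, Lin, and Zhang (2026) show that failure persists for every fixed momentum factor below one, using nonsmooth losses. Xiao, Hu, and Toh (2023) give asymptotic guarantees for suitably scheduled sign momentum methods. These results do not cover an unclipped look-ahead built from undamped normalized gradients.

### Attacks with Convergence Guarantee

Tao et al. (2023) also point out that the convergence of NI-FGSM is unclear. They, Long et al. (2024) and Tao et al. (2026) obtain guarantees for Problem 1 by replacing the sign with coordinate-wise step-sizes. We keep the algorithm as it is.

**Remark.** Several ingredients below have known relatives. Lemma 2 resembles the variation bound for the play operator (Krasnosel'skii and Pokrovskii 1989). The proof of Theorem 2 uses long gradient paths on quadratics with geometrically separated eigenvalues, as in Gupta, Balakrishnan, and Ramdas (2021). Theorem 3 is an analogue of the maximum-margin bias of gradient descent (Soudry et al. 2018; Nacson et al. 2019).

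## Methodology

### The Look-Ahead Gain

With its default decay factor one, step-size $\alpha$ and $m_0=0$, the method is

$$
\begin{aligned}
y_t&=x_t-\theta d\alpha\,m_t,\qquad g_t=\nabla f(y_t),\\
m_{t+1}&=m_t+g_t/\|g_t\|_1,\\
x_{t+1}&=\operatorname{Clip}\{x_t-\alpha\operatorname{sign}(m_{t+1})\}.
\end{aligned}\tag{NI-FGSM}
$$

The formula of Lin et al. (2020) is the case $\theta=1/d$. The Torchattacks library (Kim 2020) divides by the mean absolute gradient entry, which gives $\theta=1$.

### The Look-Ahead Point as the Main Variable

Put $\ell=\theta d\alpha$ and $w_t=\ell m_t$. Then

$$y_t=x_t-w_t,\qquad \Delta w_t=\ell\,g_t/\|g_t\|_1,\qquad \Delta y_t=\Delta x_t-\Delta w_t.\tag{2}$$

Thus $y_t$ performs normalized gradient descent, disturbed by the sign step. The gradient step has Euclidean length at least $\theta\alpha\sqrt d$, and the disturbance has length at most $\alpha\sqrt d$. At $\theta=1$ the two can cancel exactly, so the analysis must also rule out stalling.

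## Convergence Analysis

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $D=f(x_0)-\inf_{\mathbb R^d}f$ is finite.

**Assumption 2.** In addition, $f$ is $\sigma$-strongly convex. We write $y^*$ for its minimizer over $\mathbb R^d$ and put $\kappa=L/\sigma$.

The first lemma gives descent. The second shows that $y_t$ cannot stall and that $x_t$ follows it. All proofs are in the appendix.

**Lemma 1.** *Let Assumption 1 hold and $\theta\ge1$. Then $\|\Delta y_t\|\le2\ell$ and*

$$f(y_{t+1})\le f(y_t)-\tfrac12\left(\|g_t\|_1/\ell-L\right)\|\Delta y_t\|^2 .$$

**Lemma 2.** *Let $\theta>0$ and $P_t=\|\operatorname{Clip}(y_t)-x_t\|_1$.*

*(a) For all $t$, $\;P_{t+1}+\|\Delta w_t\|_1\le P_t+2\|\Delta y_t\|_1$.*

*(b) If $\|y_t-\bar y\|_\infty\le\delta$ for all $t\ge t_0$, then $\|x_t-\operatorname{Clip}(\bar y)\|_\infty\le\delta$ for all $t\ge t_0+\lceil2\epsilon/\alpha\rceil$.*

**Theorem 1.** *Let $\theta\ge1$.*

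*(a) Under Assumption 1, for every $T\ge1$,*

$$\min_{t<T}\|\nabla f(y_t)\|_1\le\max\Big\{2L\theta d\alpha,\ \frac{16D}{\theta\alpha T}\Big\}.$$

*(b) Under Assumption 2,*

$$\|x_t-\operatorname{Clip}(y^*)\|_\infty\le4\kappa\theta d\alpha\qquad\text{for all }\ t\ge\frac{23\sqrt{D/\sigma}}{\theta\alpha}+\Big\lceil\frac{2\epsilon}{\alpha}\Big\rceil .$$

The usual decaying step-sizes make this limit exact.

**Corollary 1.** *Let Assumption 2 hold and $\theta\ge1$. If iteration $t$ uses $\alpha_t=\alpha(t+1)^{-\gamma}$ in place of $\alpha$, where $0<\gamma<1$, then $x_t\to\operatorname{Clip}(y^*)$.*

A smaller gain cannot produce a different limit.

**Proposition 1.** *Let Assumption 2 hold and $\theta>0$. If $\|x_t-\bar x\|_\infty\le\delta$ for all large $t$, then $\|\bar x-\operatorname{Clip}(y^*)\|_\infty\le2\kappa\sqrt d\,(2\delta+\ell)$.*

A smaller gain can, however, destroy convergence.

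**Theorem 2.** *Let $0<\theta\le1-20d^{-1/3}$. There are a piecewise quadratic $f$ satisfying Assumption 2 and an $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$, the first coordinate of $x_t-x_0$ equals $-\epsilon$ infinitely often and exceeds $-\epsilon/2$ infinitely often.*

Combining Theorem 1(b) with Theorem 2 in dimension $d\ge(20/(1-\theta))^3$ gives the threshold.

**Corollary 2.** *A fixed gain satisfies $\theta\ge1$ if and only if, for every $d$ and every $f$ satisfying Assumption 2, the diameter of the set of limit points of $(x_t)$ tends to zero as $\alpha\to0$.*

Cross-entropy need not have an unconstrained minimizer. For a targeted attack on a linear softmax model,

$$f(y)=\log\Big(1+\sum_j e^{\langle a_j,\,y-x_0\rangle+\beta_j}\Big),\tag{3}$$

where the $j$th exponent is the logit of class $j$ minus the logit of the target.

**Theorem 3.** *Let $f$ be given by (3), and let $p$ be the point of smallest Euclidean norm in the convex hull of the $a_j$. For all $\theta,\alpha>0$ and every $i$ with $p_i\ne0$, we have $x_{t,i}=x_{0,i}-\epsilon\operatorname{sign}(p_i)$ for all large $t$.*

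These results have three consequences.

- With a tuned step-size, Theorem 1(a) gives $\sqrt{32LdD/T}$ without convexity. This is the order known for sign descent, but here it certifies *unconstrained* stationarity of the look-ahead point.
- Theorem 2 covers the published gain $1/d$ whenever $d\ge10^4$. One smooth strongly convex function defeats all small step-sizes from the standard initialization.
- In Theorem 3, the vector $-p$ is the $L_2$ maximum-margin direction of the target class, and it depends only on the weights. If $p$ has no zero entry, every image ends with the same perturbation.

## Examples

**The limit can be worse than no attack.** Take $x_0=0$, $\epsilon=1$ and $f(y)=K(3y_1-y_2)^2+(y_2-3)^2$ with $K>0$. The clean input has loss $9$, and the optimum of Problem 1 is $f(1/3,1)=4$. Since $y^*=(1,3)$, the limit is $(1,1)$. Its loss $4K+4$ is arbitrarily large.

**A feasible targeted attack can be missed.** In (3), take $a_1=(-8,6)$, $a_2=(10,0)$ and $0<\beta_1,\beta_2<10\epsilon/3$. The perturbation $-\epsilon(1/3,1)$ lowers both logit gaps by $10\epsilon/3$, so it succeeds. Here $p=(1,3)$, so NI-FGSM ends at the perturbation $-\epsilon(1,1)$. This raises the first gap by $2\epsilon$.

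## Discussion

Our results describe runs that are long compared with $\epsilon/\alpha$. They do not predict transferability in the common ten-step regime. The function in Theorem 2 is very ill-conditioned, and we make no claim that trained networks resemble it. For a fixed dimension, the range $1-20d^{-1/3}<\theta<1$ remains open, as do decay factors below one.

## Conclusion

On smooth strongly convex losses, NI-FGSM as implemented solves the unconstrained problem and clips the answer. Its gain is the smallest that guarantees convergence in every dimension, and the published gain lies below that threshold.

## References

Bernstein, J.; Wang, Y.; Azizzadenesheli, K.; and Anandkumar, A. 2018. signSGD: Compressed Optimisation for Non-Convex Problems. In *ICML*.

Dong, Y.; et al. 2018. Boosting Adversarial Attacks with Momentum. In *CVPR*.

Gupta, C.; Balakrishnan, S.; and Ramdas, A. 2021. Path Length Bounds for Gradient Descent and Flow. *JMLR*, 22.

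Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error Feedback Fixes SignSGD and other Gradient Compression Schemes. In *ICML*.

Kim, H. 2020. Torchattacks: A PyTorch Repository for Adversarial Attacks. arXiv:2010.01950.

Krasnosel'skii, M. A.; and Pokrovskii, A. V. 1989. *Systems with Hysteresis*. Springer.

Lai, L.; Lin, T.; and Zhang, J. 2026. Nonsmooth Optimization via Orthogonalized Momentum. arXiv:2609.13677.

Lin, J.; Song, C.; He, K.; Wang, L.; and Hopcroft, J. E. 2020. Nesterov Accelerated Gradient and Scale Invariance for Adversarial Attacks. In *ICLR*.

Long, S.; Tao, W.; Li, S.; Lei, J.; and Zhang, J. 2024. On the Convergence of an Adaptive Momentum Method for Adversarial Attacks. In *AAAI*.

Nacson, M. S.; et al. 2019. Convergence of Gradient Descent on Separable Data. In *AISTATS*.

Parshakova, T.; Khaled, A.; Crawshaw, M.; Garrigos, G.; and Gower, R. M. 2026. Muon Does Not Converge on Convex Lipschitz Functions. arXiv:2605.08980.

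Soudry, D.; Hoffer, E.; Nacson, M. S.; Gunasekar, S.; and Srebro, N. 2018. The Implicit Bias of Gradient Descent on Separable Data. *JMLR*, 19.

Tao, W.; Bao, L.; Long, S.; Wu, G.; and Tao, Q. 2023. Adapting Step-size: A Unified Perspective to Analyze and Improve Gradient-based Methods for Adversarial Attacks. arXiv:2301.11546.

Tao, W.; Dai, Y.; Huang, J.; and Tao, Q. 2026. The Power of Decaying Steps: Enhancing Attack Stability and Transferability for Sign-based Optimizers. arXiv:2602.19096.

Xiao, N.; Hu, X.; and Toh, K.-C. 2023. Stochastic Subgradient Methods with Guaranteed Global Stability in Nonsmooth Nonconvex Optimization. arXiv:2307.10053.

## Appendix

### Proof of Lemma 1

We have $\|\Delta x_t\|\le\alpha\sqrt d\le\ell/\sqrt d$ and $\|\Delta w_t\|\le\ell$, so $\|\Delta y_t\|\le2\ell$. If $g_t=0$, the inequality follows from smoothness. Otherwise $\|\Delta w_t\|\ge\ell/\sqrt d$, and (2) gives

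$$2\langle\Delta w_t,\Delta y_t\rangle=\|\Delta x_t\|^2-\|\Delta w_t\|^2-\|\Delta y_t\|^2\le-\|\Delta y_t\|^2 .$$

Multiply by $\|g_t\|_1/(2\ell)$ and use $f(y_{t+1})\le f(y_t)+\langle g_t,\Delta y_t\rangle+\frac L2\|\Delta y_t\|^2$. ∎

### Proof of Lemma 2

If $w_{t+1,i}<0$, then $x_{t+1,i}\ge x_{t,i}$ and $y_{t+1,i}>x_{t+1,i}$. The positive case is symmetric, and $x_{t,i}$ does not move if $w_{t+1,i}=0$. Hence **$x_{t+1,i}$ always lies between $x_{t,i}$ and $\operatorname{Clip}(y_{t+1})_i$.**

(a) It follows that

$$P_{t+1}+\|\Delta x_t\|_1=\|\operatorname{Clip}(y_{t+1})-x_t\|_1\le P_t+\|\Delta y_t\|_1 .$$

Combine this with $\|\Delta w_t\|_1\le\|\Delta x_t\|_1+\|\Delta y_t\|_1$.

(b) Let $I$ be the interval of radius $\delta$ around $\operatorname{Clip}(\bar y)_i$. It contains $\operatorname{Clip}(y_t)_i$ for $t\ge t_0$, so $x_{t,i}$ can neither leave $I$ nor jump across it. Suppose $x_{t+1,i}$ is still below $I$. Then it is below both $y_{t+1,i}$ and the upper face of $\mathcal X$, so it has just increased by exactly $\alpha$. This can happen fewer than $2\epsilon/\alpha$ times. The case above $I$ is symmetric. ∎

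### Proof of Theorem 1

Let $F=f-\inf f$, and suppose that $\|g_t\|_1\ge2L\ell$ for all $t<T$. Since $P_0=0$, Lemma 2(a) gives $\sum_{t<T}\|\Delta y_t\|_1\ge T\ell/2$. By Cauchy–Schwarz and Lemma 1,

$$\sum_{t<T}\|\Delta y_t\|^2\ge\frac{T\ell^2}{4d},\qquad F(y_t)-F(y_{t+1})\ge\frac{\|g_t\|_1}{4\ell}\|\Delta y_t\|^2 .\tag{4}$$

Summing yields $D\ge\frac{\theta\alpha T}{16}\min_{t<T}\|g_t\|_1$, which proves (a).

For (b), strong convexity gives $\|g_t\|_1\ge\sqrt{2\sigma F(y_t)}$. By (4),

$$\sqrt{F(y_t)}-\sqrt{F(y_{t+1})}\ge\frac{\sqrt{2\sigma}}{8\ell}\|\Delta y_t\|^2,\qquad\text{so}\qquad\sqrt D\ge\frac{\sqrt{2\sigma}\,\theta\alpha T}{32}.$$

Thus $\|g_{t_0}\|_1<2L\ell$ for some $t_0\le23\sqrt{D/\sigma}/(\theta\alpha)$.

Whenever $\|g_t\|_1<2L\ell$, we have $F(y_t)\le2\kappa L\ell^2$. Smoothness and $\|\Delta y_t\|\le2\ell$ then give $F(y_{t+1})\le(2\kappa+6)L\ell^2$. At all other times $F$ does not increase. Therefore

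$$F(y_{t+1})\le\max\{F(y_t),\,8\kappa L\ell^2\}\quad\text{for all }t.\tag{5}$$

Hence $\|y_t-y^*\|\le4\kappa\ell$ for $t\ge t_0$, and Lemma 2(b) finishes the proof. ∎

### Proof of Corollary 1

Put $\ell_t=\theta d\alpha_t$ and $w_t=\ell_tm_t$. Iteration $t$ is a constant-step iteration, producing a look-ahead point $\tilde y_t$, followed by multiplication of $w$ by $\alpha_{t+1}/\alpha_t$. So $y_{t+1}$ is a convex combination of $\tilde y_t$ and $x_{t+1}$, with weight $O(1/t)$ on the latter. By (5) and convexity, all these points are bounded. Each rescaling therefore changes $F$ and $P$ by $O(1/t)$.

Fix $\delta>0$ and consider a window of $N=\lceil4\epsilon/\alpha_t\rceil=o(t)$ steps starting at time $t$. The rescalings in it contribute $o(1)$ in total. Also $\ell_s/\ell_t\to1$ across the window, so $\sum_s\ell_s\ge(4-o(1))\epsilon d$, while $P\le2\epsilon d$.

Suppose $F\ge\delta$ throughout the window. Lemma 2(a) gives $\sum_s\|\tilde y_s-y_s\|_1\ge(1-o(1))\epsilon d$. As in (4), $F$ then falls by at least $\epsilon\sqrt{2\sigma\delta}/(16\theta)-o(1)$ over the window.

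Consequently $F(y_t)<\delta$ infinitely often. By (5), a late excursion above $\delta$ starts at height $\delta+o(1)$. It cannot last a whole window, and it gains only $o(1)$ meanwhile. Thus $\limsup F(y_t)\le\delta$, and so $y_t\to y^*$. The proof of Lemma 2(b) still applies, because rescaling preserves signs and $\sum\alpha_t=\infty$. ∎

### Proof of Proposition 1

Let $u_t=\bar x-w_t-y^*=(y_t-y^*)+(\bar x-x_t)$. For large $t$ with $g_t\neq0$,

$$\frac{\langle g_t,u_t\rangle}{\|g_t\|_1}\ge\frac{\|y_t-y^*\|}{\kappa\sqrt d}-\delta\ge\frac{\|u_t\|}{\kappa\sqrt d}-2\delta .$$

Put $R=\kappa\sqrt d(2\delta+\ell)$. If $\|u_t\|\ge R$, then $g_t\ne0$ and $\|u_{t+1}\|^2\le\|u_t\|^2-\ell^2$. Each step moves $u_t$ by at most $\ell$, so eventually $\|u_t\|\le R+\ell$ and $\|y_t-y^*\|_\infty\le R+\ell+\delta$. Lemma 2(b) gives $\|\bar x-\operatorname{Clip}(y^*)\|_\infty\le R+\ell+2\delta\le2R$. ∎

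### Proof of Theorem 2

The construction has a *runner* and a *clock*. The runner accelerates toward a wall and climbs it, which is possible because $\theta<1$. Its bounce winds the clock. The clock then absorbs the whole normalized gradient for a long time, while the runner coasts back to its starting face.

After translating and rescaling, we may take $x_0=0$ and $\epsilon=1$.

**Step 1: The function.** Put $\delta=d^{-1/3}$, so that $\delta<1/20$. Choose a power of two $n\in[2\delta d,4\delta d)$, and set $k=d-n$, $b=4d^{1/3}$ and $V=\theta d/k$. Then

$$80<b<n-1,\quad nb\ge8d,\quad b^2<k,\quad V\Big(1+\frac{b^2}k\Big)<\frac{(1-20\delta)(1+12\delta)}{(1-4\delta)^2}<1.\tag{6}$$

The first $k$ coordinates form the runner, with indicator vector $\mathbf 1_k$. The last $n$ form the clock, and $e$ is the unit vector of the first clock coordinate.

Let $v_1,\dots,v_n$ be the rows of Sylvester's Hadamard matrix, supported on the clock. They are orthogonal $\pm1$ vectors with first entry $1$. The vector $v_1$ is all ones, and $\sum_jv_j=ne$. Define $c\in\mathbb R^n$ by writing the clock part of $y$ as $-2bv_1+\sum_jc_jv_j$. For small $\eta>0$, set

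$$W=\frac12+\frac1k\sum_{i\le k}y_i+\frac bk\sum_jc_j,$$

$$f(y)=\frac k2W_+^2+\frac n2\sum_{j=1}^n\eta^jc_j^2+\frac{\eta^{n+1}}2\sum_{i\le k}(y_i-1)^2 .$$

This function satisfies Assumption 2. By symmetry, the runner coordinates of $x_t$ share one value $\chi$, and those of $y_t$ share one value $\xi$. Put $q=\xi-\chi$ and $a=\mathbf 1_k+be$. Then

$$g=W_+a+\sum_j\eta^jc_jv_j-\eta^{n+1}(1-\xi)\mathbf 1_k.\tag{7}$$

We prescribe the clock coordinates of $x_t$ to be $-\min\{\alpha t,1\}$. This agrees with NI-FGSM provided the clock entries of $w_t$ are positive for $t\ge1$, which Steps 4 and 5 verify. With $\tau=\ell/\|g\|_1$, and $\tau=0$ if $g=0$, we have

$$\Delta q=-\tau\big(W_+-\eta^{n+1}(1-\xi)\big),\qquad\Delta c_j=-\tau\Big(\eta^jc_j+\frac bnW_+\Big).\tag{8}$$

While $\alpha t<1$, the prescribed motion is also added to $c_1$.

**Step 2: Limit paths.** Measure time by $s=\alpha t$ and interpolate linearly. Consider any sequence of runs with $\eta\to0$, $\alpha\le\eta^{n+2}$ and convergent starting states. The paths $(\chi,q,c)$ are uniformly Lipschitz, with $|q'|\le V$. A subsequence therefore converges locally uniformly.

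Put $u=\theta d/(k+b)$ and $\rho=u(1+b^2/k)$, so that $\rho<1$ by (6). As long as $\xi<1$, the limit path obeys the following rules.

- **(R0)** Where $q\ne0$, $\chi$ moves at unit speed toward the face $\operatorname{sign}(q)$, and stays there on arrival.
- **(R1)** Where $W>0$, we have $q'=-u$, $c_j'=-ub/n$ and $W'=\chi'-\rho$.
- **(R2)** Where $W<0$ and $c\ne0$, the first nonzero $c_j$ moves toward zero at speed $\theta d/n$. The other coefficients and $q$ are constant.
- **(R3)** Where $W<0$ and $c=0$, $c$ stays zero and $q'=V$.

During the first time unit of the original run, the prescribed motion adds $-1$ to $c_1'$ and $-b/k$ to $W'$. Step 5 shows that $c_1>0$ throughout that period.

Rule (R0) is the sign update. Rule (R1) holds because $g/\|g\|_1\to a/(k+b)$.

For the other two rules, work on a compact interval where $W<0$. The runner entries of (7) give $\|g\|_1\ge\text{const}\cdot\eta^{n+1}$, so $\tau=O(\eta)$. By (8), each $c_j$ shrinks monotonically toward zero. A coefficient whose limit has reached zero therefore has total variation $o(1)$ afterwards.

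If $c_j$ is the first coefficient with nonzero limit, all later terms of (7) are $O(\eta)$ times its term. So the whole $L_1$ speed $\theta d$ of $w$ is spent on $v_j$, which proves (R2). If there is no such coefficient, it is spent on $\mathbf 1_k$, which proves (R3).

**Step 3: Crossing $W=0$.**

*Entry.* Suppose that $W=0$, $c=0$, $q>0$ and $\chi<1$ at time $s_0$. We show that $W>0$ just afterwards.

At time $s_0$ we have $\xi=-1/2$, and just afterwards $\xi'\ge1-V>0$. So $\xi>-1/2$, which forces $W>0$ or $c\ne0$. Since $a,v_1,\dots,v_n$ are linearly independent, $\|g\|_1\ge\text{const}\cdot\eta^n$ on each interval $[s_1,s]$ with $s_0<s_1<s$ and $s$ close to $s_0$.

On such an interval, $\tau\to0$ and $\sum\tau\eta^{n+1}\to0$. The first equation of (8) gives $\sum\tau W_+\le V(s-s_1)+o(1)$. The second then gives, in the limit,

$$c_j(s)\ge-|c_j(s_1)|-\tfrac bnV(s-s_1).$$

Letting $s_1\downarrow s_0$ and using (6), we obtain $W(s)\ge(1-V-Vb^2/k)(s-s_0)>0$.

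*Exit.* Suppose that $W=0$, $q<0$ and $c_1\ne0$, and that either $c_1>0$ or $\chi>-1$. We show that $W$ is strictly decreasing nearby.

There $g=W_+a+\eta c_1v_1+O(\eta^2)$. Hence

$$\|g\|_1\ge kW_++(n-1)\eta|c_1|-O(\eta^2),\qquad\langle a,g\rangle=(k+b^2)W_++b\eta c_1+O(\eta^2).$$

Also $\Delta W\le\Delta\chi-\alpha V\langle a,g\rangle/\|g\|_1$. If $c_1>0$, the last ratio is bounded below by a positive constant, and $\Delta\chi\le0$. Otherwise $\chi'=-1$, so $W'\le-1+Vb/(n-1)<0$.

**Step 4: One lap.** Let $U$ be the compact set of states in which every coordinate of $x$ is $-1$, $-2\le q\le-q_0$ and $\|c\|_1\le1$. The constant $q_0>0$ is chosen in Step 6. A limit path starting in $U$ passes through five phases.

1. *Reset.* Here $W\le-1/2+b/k<0$. By (R2), $c$ reaches zero. By (R3), $q$ then rises to zero while $\chi=-1$.

2. *Run-up.* Now $q'=V$ and $\chi'=1$. The path reaches $W=0$ after time $\frac1{2(1+V)}$, with
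$$q=Q:=\frac V{2(1+V)}\in\Big(\frac V4,\frac14\Big).$$

3. *Climb.* By Step 3 and (R1), $W$ rises at rate $1-\rho$ for time $Q/u$, until $q=0$. At that moment
$$\chi=-1+\frac{2+b/k}{2(1+V)}\in\Big(-\frac12,\frac12\Big).$$

4. *Descent.* Now $q<0$, and $W$ falls at rate $1+\rho$. This phase is shorter than the climb, so $\chi>-1$ throughout. It ends at $W=0$ with $q=-q_1$, where $q_1=Q\frac{1-\rho}{1+\rho}$. At that moment every $c_j$ equals $-r/n$, where $r=b(Q+q_1)\in(bV/4,b/2)$.

5. *Coasting.* By Step 3 and (R2), $q$ stays at $-q_1$ while the coefficients rise to zero in turn. While $\chi>-1$, we have $W'=-1+Vb/n<0$. Once $\chi=-1$, we have $W<-1/2$. So (R2) applies until $c=0$, which takes time $nr/(\theta d)>nb/(4k)>2$. The runner reaches $-1$ within time $3/2$.

Throughout the lap $\xi<1$, and the clock entries of $w$ are at least $2b-1-\|c\|_1>0$. Shortly before the last phase ends, the approximating discrete runs have $\chi=-1$ exactly and $\|c\|_1<1$. They are thus back in $U$, provided $q_0<q_1$.

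**Step 5: The start.** Initially $\chi=q=0$, $c=(2b,0,\dots,0)$ and $W=1/2+2b^2/k$. Rules (R0) and (R1) determine the limit path until $W=0$, and $W'\le-\rho$ during that time. At its end $q=-q_2$, where

$$0<q_2\le\frac{1/2+2b^2/k}{1+b^2/k}<\frac54 .$$

At that moment $c_j=-bq_2/n$ for $j\ge2$, and $c_1\ge2b-1-bq_2/n>0$. By Step 3 and (R2), $c_1$ next falls to zero, and $W$ decreases with it.

Since $|c_1'|\le1+\theta d/n\le1+b/8$, the coefficient $c_1$ vanishes only after time $2$. All coordinates of $x$ equal $-1$ by then. The remaining coefficients rise to zero with $W<0$. The discrete runs therefore enter $U$, provided $q_0<q_2$.

It remains to check the signs of the clock entries of $w$. On compact intervals where $c_1>0$, each clock entry of $g$ is at least $\eta c_1-O(\eta^2)>0$, so those of $w$ are positive. From shortly before $c_1$ vanishes, they are at least $2b-1-\|c\|_1$. This is positive because then $\|c\|_1<3b/2$.

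**Step 6: Conclusion.** Set $q_0=\frac12\min\{q_1,q_2\}$. We claim that the following hold for all sufficiently small $\eta$ and all $\alpha\le\eta^{n+2}$:

- The original run enters $U$.
- Every run starting in $U$ reaches $\chi>-1/2$ and then returns to $U$.
- The clock entries of $w$ stay positive along these runs.

Otherwise, choose failing runs with $\eta\to0$. Since $U$ is compact, a subsequence has a limit path. Steps 4 and 5 show that its approximating runs have all three properties, a contradiction.

Fix such an $\eta$ and put $\alpha_0=\eta^{n+2}$. By induction, the run completes infinitely many laps. ∎

### Proof of Theorem 3

We may assume $p\ne0$. Let $\Phi(y)=\log\sum_je^{\langle a_j,y-x_0\rangle+\beta_j}$. Since $\nabla f$ is a positive multiple of $\nabla\Phi$, we may take $g_t=\nabla\Phi(y_t)$. This vector lies in the convex hull of the $a_j$, so $\langle g_t-p,p\rangle\ge0$ and $\|g_t-p\|\le\|g_t\|$.

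Put $G=\max_j\|a_j\|_1$ and $B=\Phi(x_0)-\min_j\beta_j$. By convexity,

$$\langle g_t,y_t-x_0\rangle\ge\Phi(y_t)-\Phi(x_0)\ge\langle p,y_t-x_0\rangle-B .$$

Substituting $y_t=x_t-w_t$ gives $\langle g_t-p,w_t\rangle\le B+2G\epsilon$.

Let $\tau_t=\ell/\|g_t\|_1\ge\ell/G$, $S_t=\sum_{s<t}\tau_s$ and $E_t=w_t-S_tp$. Then $E_{t+1}=E_t+\tau_t(g_t-p)$, so

$$\|E_{t+1}\|^2\le\|E_t\|^2+2\tau_t(B+2G\epsilon)+\ell^2\le\|E_t\|^2+\tau_t(2B+4G\epsilon+\ell G).$$

Thus $\|E_t\|=O(\sqrt{S_t})$ while $S_t\to\infty$, and so $w_t/S_t\to p$. If $p_i\ne0$, then $\operatorname{sign}(w_{t,i})=\operatorname{sign}(p_i)$ for all large $t$. Within $\lceil2\epsilon/\alpha\rceil$ further steps, $x_{t,i}$ reaches the stated face and stays there. ∎
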